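# A Short Proof of the Eigenvector Error Bounds for the Power Method with a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Del Corso's estimates for the $\mathcal L_p$ error, $1\le p<\infty$, of the eigenvector computed by the power method. The matrix is symmetric positive definite and not a multiple of the identity, and the starting vector is uniform on the unit sphere. We derive all the estimates from a single integral in one variable. The upper bounds and the exact asymptotic constants follow from its monotonicity.

We also obtain the lower bounds, with the original leading terms and orders of the remainders. When $p\ge2$ equals the multiplicity of the largest eigenvalue, we recover the remainder constant printed in Del Corso's report. In each of the other cases we show that the printed constant fails for some data, and we prove a corrected bound.

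**Key words.** power method, random start, eigenvectors, beta integral.

## 1 Introduction

This paper concerns the speed at which the power method, started at random, approaches the dominant eigenspace of a symmetric positive definite matrix. Let $\lambda_1>\lambda_{r+1}$ be the two largest distinct eigenvalues, with multiplicities $r$ and $s$, and let $x=\lambda_{r+1}/\lambda_1$. Del Corso [2] proved that, for $1\le p<\infty$, the $\mathcal L_p$ error after $k$ steps has order

$$x^k\quad\text{if }p<r,\qquad k^{1/p}x^k\quad\text{if }p=r,\qquad x^{kr/p}\quad\text{if }p>r.$$

Her result consists of upper bounds, lower bounds and exact limits, stated as Theorems 4.1, 4.2 and 5.1. We keep this numbering. Her proof treats the nine cases by separate computations with integrals over balls, and relies on tables of integrals, including integrals of hypergeometric functions.

Our proof has three steps. Monotonicity and Minkowski's inequality reduce all three theorems to matrices with two distinct eigenvalues. For these matrices the error is an integral in one variable $t$, and the substitution $t\mapsto x^{2k}/t$ puts the cases $p<r$ and $p>r$ in the same form. Finally, this integral is monotone in $k$, after subtraction of a logarithm if $p=r$. This gives the upper bounds and the limits together. Hypergeometric functions are needed only to write the lower bounds in the form used in [2].

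Theorems 4.1 and 5.1 of [2] are proved in full. Theorem 4.2 of [2] cannot be proved exactly as printed, because three of its remainder constants are incorrect. We prove it with corrected constants and give counterexamples to the printed ones.

We now turn to related work. The setting is that of Kuczyński and Woźniakowski [5], who studied the eigenvalue error. Del Corso and Manzini [3] extended the $\mathcal L_p$ analysis to polynomial methods such as the Lanczos method. We have seen only the abstract of [3], and have not seen the journal version of [2], so our comparisons and corrections refer to the technical report. From that report we borrow the comparison with extreme spectra and the elementary inequality (9).

Replacing the sphere by a Gaussian vector is a standard device, see Tropp [7] and Kireeva and Tropp [4, Section 3.1]. Theorem 1.8 of [7] gives upper bounds on an expected eigenvalue error in three regimes, which parallel the case $p=2$ with the block size in place of $r$. Wang and Townsend [8] use matrix analogues of the beta distribution to find the exact law of the angular error of the randomized range finder. The monotonicity in Lemma 3.2(b) is known as a property of zero-balanced hypergeometric functions, see Anderson et al. [1], and the limit there goes back to Ramanujan. We prove both directly. No result of these papers is used in our proofs.

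The plan is the following. Section 2 fixes the notation. Section 3 reduces the problem to one integral and studies it. Section 4 contains the bounds that hold at every step, and Section 5 the limits. Section 6 checks the formulas on three examples, and Section 7 concludes.

## 2 Definition of the Problem

Throughout, $A$ is a real symmetric positive definite matrix of order $n$, with eigenvalues

$$\lambda_1=\dots=\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n>0,\qquad 1\le r<n,$$

and $s$ is the multiplicity of $\lambda_{r+1}$. From a vector $\mathbf b$, the power method produces $A^k\mathbf b/\|A^k\mathbf b\|$ in $k$ steps. Let $\alpha_k$ be the acute angle between this vector and the eigenspace of $\lambda_1$. For $\mathbf b$ uniform on the unit sphere and $1\le p<\infty$, the *randomized error* is

$$e_k^{\rm ran}(A,p)=\left(\mathbb E\,\sin^p\alpha_k\right)^{1/p}.$$

We use the abbreviations

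$$x_i=\frac{\lambda_i}{\lambda_1},\qquad x=x_{r+1},\qquad \varepsilon=x^{2k},\qquad m=\min(p,r),\qquad \delta=\frac{|p-r|}2 .$$

In an orthonormal basis of eigenvectors we may take $\mathbf b=\mathbf g/\|\mathbf g\|$, where $g_1,\dots,g_n$ are independent standard normal variables. The normalization does not affect the angle, so

$$\sin\alpha_k=\varphi\Big(\sum_{i>r}x_i^{2k}g_i^2\Big),\qquad\text{where}\quad\varphi(w)=\sqrt{\frac{w}{X+w}},\quad X=\sum_{i\le r}g_i^2. \tag{1}$$

We shall use the beta integral

$$B(a,b)=\int_0^\infty\frac{t^{a-1}}{(1+t)^{a+b}}\,dt=\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b)},\qquad a,b>0. \tag{2}$$

The leading constants in the three theorems are given by the values at $d=n-r$, $d=1$ and $d=s$ of

$$C_d=\begin{cases}
\dfrac{\Gamma((r-p)/2)\,\Gamma((p+d)/2)}{\Gamma(r/2)\,\Gamma(d/2)}&\text{for }p<r,\\[2ex]
\dfrac{\Gamma((p+d)/2)}{\Gamma(p/2)\,\Gamma(d/2)}&\text{for }p=r,\\[2ex]
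\dfrac{\Gamma((p-r)/2)\,\Gamma((r+d)/2)}{\Gamma(p/2)\,\Gamma(d/2)}&\text{for }p>r.
\end{cases}$$

## 3 Worst and Best Case Matrices

Let $Y_d$ be a sum of $d$ of the squares $g_i^2$ with $i>r$, and define

$$H_d(\varepsilon)=\mathbb E\,\varphi(\varepsilon Y_d)^p,\qquad 0<\varepsilon\le1 .$$

This is the $p$-th power of the error for a matrix whose only eigenvalues are $\lambda_1$ and $\lambda_{r+1}$, with multiplicities $r$ and $d$. Such matrices control the general case.

**Proposition 3.1** *We have*

$$H_1(\varepsilon)\le H_s(\varepsilon)\le [e_k^{\rm ran}(A,p)]^p\le H_{n-r}(\varepsilon). \tag{3}$$

*If $r+s<n$ and $\eta=x_{r+s+1}^{2k}$, then also*

$$e_k^{\rm ran}(A,p)\le H_s(\varepsilon)^{1/p}+H_{n-r-s}(\eta)^{1/p}. \tag{4}$$

*Proof.* Since $\varphi$ is increasing, (3) follows from (1). Moreover $\varphi(w+w')^2\le\varphi(w)^2+\varphi(w')^2$, so $\varphi$ is subadditive. Hence

$$\sin\alpha_k\le\varphi\Big(\varepsilon\sum_{r<i\le r+s}g_i^2\Big)+\varphi\Big(\eta\sum_{i>r+s}g_i^2\Big),$$

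and Minkowski's inequality gives (4). □

The variables $X$ and $Y_d$ are independent and chi-square distributed. The density of $X/Y_d$ at $t>0$ is therefore proportional to $\int_0^\infty(tw)^{r/2-1}w^{d/2}e^{-(1+t)w/2}\,dw$, and hence to $t^{r/2-1}(1+t)^{-(r+d)/2}$. Normalizing by (2), we get

$$H_d(\varepsilon)=\frac1{B(r/2,d/2)}\int_0^\infty\Big(\frac{\varepsilon}{\varepsilon+t}\Big)^{p/2}\frac{t^{r/2-1}}{(1+t)^{(r+d)/2}}\,dt .$$

If $p\le r$ we leave the integral as it is, and if $p>r$ we replace $t$ by $\varepsilon/t$. In both cases the result is

$$H_d(\varepsilon)=\frac{\varepsilon^{m/2}\,J_d(\varepsilon)}{B(r/2,d/2)},\qquad J_d(\varepsilon)=\int_0^\infty y^u\,t^{\delta-1}z^{\delta+v}\,dt, \tag{5}$$

where

$$y=\frac t{t+\varepsilon},\qquad z=\frac1{1+t},\qquad (u,v)=\begin{cases}\big(p/2,\ (p+d)/2\big)&\text{for }p\le r,\\ \big((r+d)/2,\ r/2\big)&\text{for }p>r.\end{cases}$$

Either $y$ or $z$ can serve as a variable of integration on $(0,1)$, and

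$$\frac{dt}t=\frac{dy}{y(1-y)}=-\frac{dz}{z(1-z)}. \tag{6}$$

For $a>0$ put $h(a)=\int_0^1\frac{1-w^{a-1}}{1-w}\,dw$. This integral converges absolutely, with $h(1)=0$ and $h(1/2)=-\ln4$.

**Lemma 3.2** *Let $\varepsilon$ decrease from $1$ to $0$.*

*(a) If $p\ne r$, then $J_d(\varepsilon)$ increases to $B(\delta,v)$.*

*(b) If $p=r$, then $J_d(\varepsilon)-\ln(1/\varepsilon)$ decreases to $-h(u)-h(v)$, starting from a value at most $1/u+1/v$.*

*Proof.* The only factor of the integrand that depends on $\varepsilon$ is $y^u$, and it increases to $1$. Monotone convergence and (2) give (a).

For $p=r$ we have $J_d(\varepsilon)=\int_0^\infty y^uz^v\,dt/t$. Integrate the identity

$$y^uz^v=(y+z-1)-(y-y^u)-(z-z^v)+(1-y^u)(1-z^v)$$

against $dt/t$. The first term gives

$$\int_0^\infty(y+z-1)\,\frac{dt}t=\int_0^\infty\Big(\frac1{t+\varepsilon}-\frac1{1+t}\Big)dt=\ln\frac1\varepsilon. \tag{7}$$

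By (6), the next two terms give $-h(u)-h(v)$. The last term is $O(t)$ at $0$ and $O(1/t)$ at infinity, so it is integrable. It decreases pointwise to $0$ with $\varepsilon$, and hence so does its integral. The starting value is

$$J_d(1)\le\int_0^1t^{u-1}\,dt+\int_1^\infty t^{-v-1}\,dt=\frac1u+\frac1v .\qquad\square$$

The constants of Section 2 are the ones this lemma produces, since (2) gives

$$C_d=\frac{B(\delta,v)}{B(r/2,d/2)}\quad\text{for }p\ne r,\qquad\qquad C_d=\frac1{B(r/2,d/2)}\quad\text{for }p=r. \tag{8}$$

## 4 Non Asymptotic Behavior

The two ends of (3) now yield bounds that hold at every step.

### 4.1 Upper Bounds

**Theorem 4.1** *Let $A$ be as in Section 2 and let $1\le p<\infty$. Put $\beta=[C_{n-r}(2/r+2/n)]^{1/p}$. For all $k$,*

$$e_k^{\rm ran}(A,p)\le\begin{cases}
C_{n-r}^{1/p}\,x^k&\text{for }p<r,\\[1ex]
C_{n-r}^{1/p}\,x^k\,[2k\ln(1/x)]^{1/p}+\beta x^k&\text{for }p=r,\\[1ex]
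C_{n-r}^{1/p}\,x^{kr/p}&\text{for }p>r.
\end{cases}$$

*Proof.* Take $d=n-r$ in (5), (8) and Lemma 3.2. For $p\ne r$ this gives $H_{n-r}(\varepsilon)\le C_{n-r}\,\varepsilon^{m/2}$. For $p=r$ we have $u=r/2$ and $v=n/2$, so

$$H_{n-r}(\varepsilon)\le C_{n-r}\,\varepsilon^{p/2}\Big(\ln\frac1\varepsilon+\frac2r+\frac2n\Big).$$

Now use (3) and the subadditivity of the $p$-th root. □

This implies Theorem 4.1 of [2], which has $2$ in place of $2/r$.

### 4.2 Lower Bounds

The remainders in [2] involve the hypergeometric function

$$F(a,b;c;\xi)=\sum_{j\ge0}\frac{(a)_j(b)_j}{(c)_j\,j!}\,\xi^j,\qquad (a)_j=a(a+1)\cdots(a+j-1).$$

To recognize it we use Euler's integral and Euler's transformation [6, 15.6.1 and 15.8.1]. For $c>b>0$ and $0\le\xi<1$ they read

$$F(a,b;c;\xi)=\frac1{B(b,c-b)}\int_0^1\frac{w^{b-1}(1-w)^{c-b-1}}{(1-\xi w)^a}\,dw=(1-\xi)^{c-a-b}F(c-b,c-a;c;\xi).$$

The constants $\gamma$ (for $p<r$), $\gamma'$ (for $p=r$) and $\gamma''$ (for $p>r$) below are exactly those of [2], written with $C_1$ factored out:

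$$\gamma^p=\frac{C_1}2\cdot\begin{cases}
\dfrac{\Gamma(p+1/2)\,\Gamma((r+1)/2)}{\Gamma((p+1)/2)\,\Gamma((r+p+1)/2)}\,F\Big(\dfrac{r+1}2,\delta;\dfrac{r+p+1}2;1-\varepsilon\Big)&\text{for }p<2,\\[2ex]
\dfrac{p(p+1)}{2(r+1)}\,F\Big(\dfrac{r+1}2,\delta;\dfrac{r+3}2;1-\varepsilon\Big)&\text{for }p\ge2,
\end{cases}$$

$$(\gamma')^p=C_1D,\qquad D=\ln\frac{p^2+3p}4-\frac2{p+1}+\frac{2p-4}{p+3}\,F\Big(1,\frac{p+1}2;\frac{p+5}2;1-\varepsilon\Big),$$

$$(\gamma'')^p=C_1\,\frac{r(r+1)}{4p^2}\,F\Big(\frac r2+1,1;\frac p2+1;1-\varepsilon\Big).$$

**Theorem 4.2** *Let $A$ be as in Section 2 and let $1\le p<\infty$. For all $k$,*

$$e_k^{\rm ran}(A,p)\ge\begin{cases}
C_1^{1/p}\,x^k-2^{1/p}\gamma\,x^{kr/p}&\text{for }p<r,\\[1ex]
C_1\,x^k\,[2k\ln(1/x)+\ln4]&\text{for }p=r=1,\\[1ex]
C_1^{1/p}\,x^k\,[2k\ln(1/x)]^{1/p}-\gamma'x^k&\text{for }p=r\ge2,\\[1ex]
C_1^{1/p}\,x^{kr/p}-(2p)^{1/p}\gamma''\,x^{k(r+2)/p}&\text{for }p>r.
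\end{cases}$$

The statement differs from [2] in the factors $2^{1/p}$ and $(2p)^{1/p}$ and in the constant $\ln 4$. Section 4.3 shows that a change is needed in each of these places.

*Proof.* By (3) it suffices to bound $H_1(\varepsilon)^{1/p}$. We use (5) and (8) with $d=1$.

*The case $p\ne r$.* Put $q=\min(u,1)$ and $\kappa=\max(u,1)$. Then

$$1-y^u\le\kappa\,(1-y)^q, \tag{9}$$

by subadditivity of the $u$-th power if $u\le1$, and by Bernoulli's inequality if $u\ge1$. Take $y$ as the variable in (5), so that $t=\varepsilon y/(1-y)$ and $z=(1-y)/(1-(1-\varepsilon)y)$. Then (6) and (9) give

$$B(\delta,v)-J_1(\varepsilon)=\int_0^\infty(1-y^u)\,t^{\delta-1}z^{\delta+v}\,dt\le\kappa\,\varepsilon^\delta\int_0^1\frac{y^{\delta-1}(1-y)^{v+q-1}}{(1-(1-\varepsilon)y)^{\delta+v}}\,dy .$$

The last integral is Euler's. Thus $H_1(\varepsilon)\ge C_1\varepsilon^{m/2}(1-\rho)$, where

$$\rho=\kappa\,\frac{\Gamma(v+q)\,\Gamma(\delta+v)}{\Gamma(v)\,\Gamma(\delta+v+q)}\;\varepsilon^\delta\,F(\delta+v,\delta;\delta+v+q;1-\varepsilon).$$

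If $p<r$, then $u=p/2$, $v=(p+1)/2$ and $\delta+v=(r+1)/2$. Hence $C_1\rho=2\gamma^p\varepsilon^\delta$, both for $p<2$ and for $p\ge2$.

If $p>r$, then $q=1$, $\kappa=(r+1)/2$, $v=r/2$ and $\delta+v=p/2$. Euler's transformation gives

$$\rho=\frac{r(r+1)}{2p}\,\varepsilon\,F\Big(\frac r2+1,1;\frac p2+1;1-\varepsilon\Big),$$

so $C_1\rho=2p\,(\gamma'')^p\varepsilon$. In both cases the claim follows from the subadditivity of the $p$-th root.

*The case $p=r=1$.* Here $(u,v)=(1/2,1)$, and Lemma 3.2(b) gives $J_1(\varepsilon)\ge\ln(1/\varepsilon)+\ln4$.

*The case $p=r\ge2$.* Lemma 3.2(b) already gives a bound of the required form. To obtain the particular constant $\gamma'$, consider the finite measure $d\nu=yz\,dt/t$ and the function $f=y^{(p-2)/(2p)}z^{(p-1)/(2p)}$. Then $J_1(\varepsilon)=\int f^p\,d\nu$. Since $yz\ge y+z-1$, the mass of $\nu$ is at least $\ln(1/\varepsilon)$ by (7). Minkowski's inequality yields

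$$[\ln(1/\varepsilon)]^{1/p}\le J_1(\varepsilon)^{1/p}+I^{1/p},\qquad I=\int(1-f)^p\,d\nu,$$

so it remains to prove that $I\le D$. Let $w$ denote either $y$ or $z$, and let $0<\theta\le1$. By (6),

$$\int(1-w^\theta)^2\,d\nu\le\int_0^1\frac{(1-w^\theta)^2}{1-w}\,dw\le\int_0^1(1-w^\theta)\,dw=\frac\theta{1+\theta}.$$

If $p=2$, then $f=z^{1/4}$ and $I\le1/5<\ln(5/2)-2/3=D$.

Otherwise $p\ge3$, since $p=r$ is an integer. From $\sqrt{yz}\le f\le1$ we get

$$(1-f)^p\le(1-\sqrt{yz})^2\le2(1-\sqrt y)^2+2(1-\sqrt z)^2,$$

so $I\le4/3$. The hypergeometric factor in $D$ is at least $1$. Replacing it by $1$ leaves an increasing function of $p$, whose value at $p=3$ is $\ln(9/2)-1/6$. This exceeds $4/3$ because $e^3<81/4$. □

### 4.3 Discussion

For $n=r+1$ all the inequalities in (3) are equalities. So $H_1(\varepsilon)^{1/p}$ is the best lower bound that depends only on $p$, $r$ and $\varepsilon$. In particular, it implies the bound printed in [2] for all values of these parameters at which that bound is valid. We now show that the printed bound can fail in each of the three cases we changed.

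For $p\ne r$ the printed bound is

$$(C_1\varepsilon^{m/2})^{1/p}\,(1-\sigma^{1/p}),\qquad \sigma=\begin{cases}\varepsilon^\delta\gamma^p/C_1&\text{for }p<r,\\ \varepsilon\,(\gamma'')^p/C_1&\text{for }p>r.\end{cases}$$

Fix $A$ and $k$. If $r=2$ and $p\uparrow2$, then $\sigma\to\frac12F(\frac32,0;\frac52;1-\varepsilon)=\frac12$. If $r=1$ and $p\downarrow1$, then $\sigma\to\frac\varepsilon2F(\frac32,1;\frac32;1-\varepsilon)=\frac12$. In both limits $C_1\to\infty$, because of its factor $\Gamma(\delta)$. The printed lower bound therefore tends to $+\infty$, although the error is at most $1$. The same argument rules out multiplying $\gamma^p$ or $(\gamma'')^p$ by any constant smaller than $2$. We note that for $p>r$ the last display of the proof in [2] has the remainder constant $4p(\gamma'')^p$, which is twice ours.

For $p=r=1$ we have $D=-1-\frac12F(1,1;3;1-\varepsilon)\le-3/2$. With $n=2$, the printed bound would imply $J_1(\varepsilon)-\ln(1/\varepsilon)\ge3/2$. By Lemma 3.2(b) this difference tends to $\ln4<3/2$. Hence the printed bound fails for large $k$, and $\ln4$ is the best constant. The proof in [2] arrives at $\ln2$ in this case.

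## 5 Asymptotic Behavior

In the limit only the multiplicities $r$ and $s$ matter, because the second term in (4) is exponentially smaller than the first. The following is Theorem 5.1 of [2].

**Theorem 5.1** *Let $A$ be as in Section 2 and let $1\le p<\infty$. As $k\to\infty$, the quotient*

$$\frac{e_k^{\rm ran}(A,p)}{x^k}\ \ \text{for }p<r,\qquad\frac{e_k^{\rm ran}(A,p)}{x^k\,[2k\ln(1/x)]^{1/p}}\ \ \text{for }p=r,\qquad\frac{e_k^{\rm ran}(A,p)}{x^{kr/p}}\ \ \text{for }p>r$$

*converges to $C_s^{1/p}$.*

*Proof.* Put $R(\varepsilon)=\varepsilon^{m/2}$ if $p\ne r$, and $R(\varepsilon)=\varepsilon^{m/2}\ln(1/\varepsilon)$ if $p=r$. The denominator in the statement is $R(\varepsilon)^{1/p}$. By (5), (8) and Lemma 3.2, for every $d$,

$$\lim_{\varepsilon\to0}\frac{H_d(\varepsilon)}{R(\varepsilon)}=C_d .$$

If $r+s=n$, the error equals $H_s(\varepsilon)^{1/p}$ and we are done. Otherwise Proposition 3.1 gives

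$$0\le e_k^{\rm ran}(A,p)-H_s(\varepsilon)^{1/p}\le H_{n-r-s}(\eta)^{1/p}=O\big(R(\eta)^{1/p}\big).$$

The ratio $R(\eta)/R(\varepsilon)$ is a constant multiple of $(x_{r+s+1}/x)^{km}$, which tends to $0$. □

## 6 Exact Tests

For small parameters the integral (5) is elementary. Table 1 gives one example from each regime. These examples are checks only and play no part in the proofs.

| $p$ | $r$ | $d$ | $H_d(\varepsilon)$ | $R(\varepsilon)$ | $C_d$ |
|---|---|---|---|---|---|
| 1 | 2 | 1 | $\sqrt\varepsilon/(1+\sqrt\varepsilon)$ | $\sqrt\varepsilon$ | 1 |
| 2 | 2 | 2 | $\varepsilon\,[\ln(1/\varepsilon)-1+\varepsilon]/(1-\varepsilon)^2$ | $\varepsilon\ln(1/\varepsilon)$ | 1 |
| 2 | 1 | 1 | $\sqrt\varepsilon/(1+\sqrt\varepsilon)$ | $\sqrt\varepsilon$ | 1 |

Table 1: Matrices with two distinct eigenvalues, for $0<\varepsilon<1$.

In every row $H_d/R\to C_d$ as $\varepsilon\to0$. In the second row $J_2(\varepsilon)-\ln(1/\varepsilon)\to-1=-h(1)-h(2)$, in agreement with Lemma 3.2(b).

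## 7 Conclusions

For a symmetric positive definite matrix with at least two distinct eigenvalues, and for $1\le p<\infty$, the three convergence rates of [2] and their exact constants follow from Proposition 3.1 and Lemma 3.2. The three regimes can be read from (5). The factor $\varepsilon^{m/2}$ gives the geometric rate, and the remaining integral tends to a beta integral. That beta integral diverges exactly when $p=r$, and its logarithmic divergence produces the factor $k^{1/p}$. The same formula gives the lower bounds of [2], with the three corrections described in Section 4.
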